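# On the Representational Efficiency of Deep Boltzmann Machines: A Sharp Threshold for the Benefit of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

How strongly must the hidden units of a Boltzmann machine interact before it can do much more than a Restricted Boltzmann Machine (RBM)? We show that the answer is a sharp threshold. Let $\kappa$ be the largest total weight joining one $\pm1$-valued hidden unit to the others. For every fixed $\kappa<1$, a machine with $N$ units and polynomially bounded weights, of any depth, is simulated to small relative error by an RBM whose size and weights are $N^{O(\log\log N)}$. This overhead is optimal. At $\kappa=1$, a machine with two hidden layers can have any Boolean formula as its exact unnormalized log-likelihood, at polynomial cost. It then represents distributions of arbitrarily small entropy rate on which RBMs of subexponential size and weights do essentially no better than the uniform distribution. For hidden graphs of bounded degree, the same transition occurs at the uniqueness threshold of the Ising model on a regular tree. No complexity-theoretic assumptions are used.

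## 1 Introduction

A Boltzmann machine has visible units $\mathbf x\in\{0,1\}^n$ and hidden units $\mathbf s\in\{-1,1\}^N$. It gives a joint state probability proportional to $\exp(-E(\mathbf x,\mathbf s))$, where

$$-E(\mathbf x,\mathbf s)=Q(\mathbf x)+\sum_j h_j(\mathbf x)s_j+\sum_{j<k}J_{jk}s_js_k .$$

Here $Q$ is quadratic, each $h_j$ is affine, and $J$ is symmetric with zero diagonal. The nonzero entries of $J$ form the *hidden graph*. An RBM has $J=0$ and $Q$ affine. A Deep Boltzmann Machine (DBM) with two hidden layers (Salakhutdinov and Hinton, 2009) has $Q$ affine and a bipartite hidden graph, on one side of which the $h_j$ are constant. We define the *coupling* of a machine as

$$\kappa=\max_j\sum_k|J_{jk}|.$$

Recoding the hidden units as 0/1 variables multiplies these weights by 4.

RBMs with exponentially many hidden units can approximate every distribution (Le Roux and Bengio, 2008), so the case for deeper models rests on efficiency. Martens et al. (2013) proved that an RBM needs exponential size or exponential weights to represent the inner product function in its log-likelihood. They offered this as a justification for depth, and asked for a characterization of the expressive power of deep and general Boltzmann machines.

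Later work described the two extremes. RBMs with polynomial weights are equivalent to networks with one hidden layer and polynomial weights (Gu et al., 2020). DBMs with unrestricted coupling can represent #P-hard functions (Gao and Duan, 2017; Reinhart and De les Coves, 2026), and Reinhart and De les Coves show that two hidden layers already give maximal efficient reach. These results show that *some* deep machines are much more efficient than RBMs. They do not say which ones.

We answer this question in terms of the coupling. We first prove that depth collapses for every fixed $\kappa<1$, however the hidden units are arranged. The simulating RBM has polynomial size if each hidden unit has bounded total weight to the visible units. It has size $N^{O(\log\log N)}$ if that weight is polynomial, and quasi-polynomial size if it is arbitrary. A matching lower bound shows that the factor $\log\log N$ is necessary.

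Next we prove that the collapse fails at $\kappa=1$ itself. There a DBM can compute any Boolean formula, and its advantage in log-likelihood over exponentially large RBMs can be nearly the full $n$ bits. For hidden graphs of maximum degree $\Delta$ with $|J_{jk}|\le\beta$, we prove collapse when $(\Delta-1)\tanh\beta<1$ and exponential separation when $(\Delta-1)\tanh\beta>1$.

These two boundaries are known as Dobrushin's condition and the tree uniqueness condition. They govern the running time of approximate counting (Weitz, 2006; Sly and Sun, 2014; Barvinok and Barvinok, 2021), and our upper bound borrows from that literature. Its results do not settle our question. A fast algorithm need not give a small RBM, as the inner product function shows. The hardness results for counting are conditional, and apply strictly beyond the threshold.

Section 2 relates RBM size to a norm on functions. Section 3 gives the simulation, and Section 4 gives the constructions and lower bounds. The proofs are in the Appendix.

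## 2 Free energies and the Barron norm

### 2.1 Simulation

The negative free energy of a machine is $G(\mathbf x)=\log\sum_{\mathbf s}\exp(-E(\mathbf x,\mathbf s))$. We say that the machine *computes* $f$ if $G-f$ is constant. Placing machines side by side on the same visible units adds the functions they compute.

Write $\mathrm{soft}(y)=\log(1+e^y)$. Since $\log 2\cosh h=\mathrm{soft}(2h)-h$, an RBM of size $m$ has a negative free energy of the form

$$g(\mathbf x)=\mathbf c^\top\mathbf x+\sum_{j=1}^m\mathrm{soft}(\mathbf w_j^\top\mathbf x+b_j),$$

up to a constant. The RBM *$\epsilon$-simulates* $G$ if $g-G$ is everywhere within $\epsilon$ of a single constant. The two visible distributions then agree at every point to within a factor $e^{2\epsilon}$.

### 2.2 RBMs versus sums of waves

We use a discrete version of the norm of Barron (1993).

**Definition 1.** For $f:\{0,1\}^n\to\mathbb C$, let $\|f\|$ be the infimum of $\sum_r|a_r|$ over finite representations $f(\mathbf x)=\sum_ra_r\exp(i\,\omega_r^\top\mathbf x)$ with $\omega_r\in\mathbb R^n$.

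This norm satisfies $\|ff'\|\le\|f\|\|f'\|$ and $\|1\|=\|x_i\|=1$. Expanding in parities gives $\|f\|_\infty\le\|f\|\le2^{n/2}\|f\|_\infty$.

**Lemma 2.** *(i) If $h(\mathbf x)=\mathbf w^\top\mathbf x+b$ is real and $\|\mathbf w\|_1\le R$, then $\|\tanh h\|=O(\min\{\log(R+2),\,n\log(n+1)\})$.*

*(ii) An RBM of size $m\ge1$ with parameters of magnitude at most $C\ge1$ has $\|g\|=O(mnC\log(2nC))$.*

There is an approximate converse. It is close to the equivalence of Gu et al. (2020), and we prove the form that we need.

**Lemma 3.** *Let $f$ be real with $\|f\|\le B$, where $B\ge1$. Let $Q$ be quadratic and $0<\epsilon<1$. Then an RBM of size $\mathrm{poly}(n,B/\epsilon)$ $\epsilon$-simulates $f+Q$. Its parameters are bounded by a polynomial in $n$, $B/\epsilon$ and the magnitudes of the coefficients of $Q$.*

## 3 RBMs of almost polynomial size can simulate any subcritical machine

Let $R$ bound the $\ell_1$ norm of the weight vector of every $h_j$, with no restriction on the biases, and put

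$$L=\log\bigl(2+\min\{\log(1+R),\,n\}\bigr).$$

**Theorem 4.** *Let $0<\epsilon\le1/2$. A Boltzmann machine with $N\ge1$ hidden units is $\epsilon$-simulated by an RBM of size*

$$\mathrm{poly}(n)\cdot(N/\epsilon)^{KL}$$

*in each of the following cases.*

*(i) $\kappa\le1-\delta$ with $0<\delta<1$. Here $K=O(\delta^{-51})$.*

*(ii) The hidden graph has degree at most $\Delta$, where $\Delta\ge3$, all $|J_{jk}|\le\beta$, and $(\Delta-1)\tanh\beta<1$. Here $K$ depends only on $\Delta$ and $\beta$.*

*(iii) $\kappa\le b$, and for every $\mathbf x$ the sum $\sum_{\mathbf s}\exp(-E(\mathbf x,\mathbf s))$ stays nonzero when $J$ is replaced by $tJ$, for all complex $t$ within distance $\rho>0$ of $[0,1]$. Here $K$ depends only on $b$ and $\rho$.*

*The RBM's parameters are polynomially bounded in this size bound and the largest parameter magnitude of the given machine.*

Part (iii) is the general principle. For a family of machines of bounded coupling to gain exponentially over RBMs, zeros of their conditional partition functions must approach $[0,1]$. This is the usual signature of a phase transition.

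The proof studies the free energy as a function of $t$ in two norms. At $t=0$ the hidden units are independent given $\mathbf x$. On a very small disc around $0$, we bound the change in free energy in the Barron norm by running a recursion for the hidden marginals inside the normed algebra of Definition 1. On a much larger domain, which reaches $t=1$, we bound it pointwise. After a conformal change of variable, the pointwise bound shows that $O(\log(N/\epsilon))$ Taylor coefficients suffice. The first bound controls the Barron norm of each coefficient, and Lemma 3 supplies the RBM.

Truncating such a series is Barvinok's (2016) interpolation method. Barvinok and Barvinok (2021) used it to obtain a quasi-polynomial algorithm under the hypothesis of (i). Zero-freeness under tree uniqueness is also known (Liu et al., 2019; Shao and Sun, 2021). We add the estimate in the Barron norm, which yields the optimal factor $L$. We also prove a zero-free region that narrows only linearly at the threshold, which makes $K$ polynomial in $1/\delta$.

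## 4 Lower bounds on the size of simulating RBMs

### 4.1 Critical machines can compute any formula

Formulas below use AND, OR and NOT gates.

**Theorem 5.** *Let $f:\{0,1\}^n\to\{0,1\}$ have a formula of size $S$, and let $c\in\mathbb R$. Then $cf$ is computed exactly by a DBM with two hidden layers, coupling $\kappa\le1$, parameters of magnitude $O(1)$, and $(1+|c|)\,\mathrm{poly}(S)$ hidden units.*

The usual way to compute with weak couplings is to store each bit in a cluster with two stable states. This requires $\kappa>1$. Our construction never restores its signals. It lets them shrink by a constant factor at each of $O(\log S)$ levels, and uses larger clusters at higher levels, so that the quartic term of their entropy still acts nonlinearly on the weaker signals.

A second difficulty is that the internal fluctuations of the machine contribute to $G$, and could depend on $\mathbf x$ in an uncontrolled way. We arrange that inputs with the same value of $f$ give isomorphic hidden systems. This uses the group programs of Barrington (1989), with gadgets in the style of Cai et al. (1992) and the relabeling of group products used by Kilian (1988).

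**Theorem 6.** *Fix $\Delta\ge3$ and $\beta$ with $(\Delta-1)\tanh\beta>1$. For $f$, $S$ and $c$ as above, $cf$ is computed exactly by a machine with $(1+|c|)\,\mathrm{poly}(S)$ hidden units and parameters of magnitude $O(1)$, whose hidden graph is a forest of degree at most $\Delta$ with all $|J_{jk}|\le\beta$.*

### 4.2 An exponential separation in log-likelihood

Theorems 5 and 6 can be applied to the inner product function of Martens et al. (2013). A different formula gives an almost maximal gap in the objective used for training.

**Theorem 7.** *Fix an integer $k\ge4$, and let $n\to\infty$ through multiples of $k^2$. There is an explicit distribution $p^*$ on $\{0,1\}^n$ with the following properties.*

*(i) It is the visible distribution of a polynomial-size machine of the kind in Theorem 5, and of one of the kind in Theorem 6.*

*(ii) Its entropy is at most $3n/k+o(1)$ bits.*

*(iii) If $p$ is the distribution of an RBM of size $m\ge1$ with parameters of magnitude at most $C\ge1$, and $mC\le2^{n/(2k^2)}$, then*

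$$\mathbb E_{p^*}[-\log_2p(\mathbf x)]\ge n-o(1).$$

*In particular, $\mathrm{KL}(p^*\|p)\ge(1-3/k)n-o(1)$ bits.*

Thus both thresholds in Theorem 4 are sharp.

**Remark 8.** The exponent $K$ in Theorem 4(i) must grow as a power of $1/\delta$ (see Appendix E). Also, no bound on the spectral norm of $J$ can replace the bound on $\kappa$. Indeed, Theorem 6 applies with $\beta=2/\Delta$, and the resulting forests have spectral norm at most $2\beta\sqrt{\Delta-1}\le4/\sqrt\Delta$.

### 4.3 The overhead below the threshold is optimal

**Theorem 9.** *Fix $0<\kappa_0<1$. For infinitely many $N$ there is a DBM with $N$ hidden units in two layers, at most $N$ visible units, coupling at most $\kappa_0$ and parameters of magnitude $\mathrm{poly}(N)$, with the following property. If an RBM of size $m\ge1$ with parameters of magnitude at most $C\ge1$ $\frac12$-simulates it, then $mC\ge N^{\Omega(\log\log N)}$.*

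Theorem 4 gives $mC\le N^{O(\log\log N)}$ for all such machines.

## 5 Conclusions and Future Work

The worst-case cost of replacing a polynomial-weight Boltzmann machine on $N$ units by an RBM is $N^{\Theta(\log\log N)}$ for every fixed coupling in $(0,1)$. At coupling 1 it jumps to $\exp(N^{\Omega(1)})$. An exponential benefit from depth therefore requires the hidden interactions to approach a critical strength, whatever the number of layers.

Our lower bounds count the magnitude of the RBM's weights as well as its size, as do those of Martens et al. (2013). We have not removed that qualification. We also leave open the equality case $(\Delta-1)\tanh\beta=1$, the true power of $1/\delta$ in Theorem 4, and whether machines with $\kappa=1$ can compute general circuits at polynomial cost.

## A Proofs for Section 2

*Proof of Lemma 2.* (i) We have $\tanh'(y)=\int e^{i\omega y}\nu(\omega)\,d\omega$, where $\nu(\omega)=\omega/(2\sinh(\pi\omega/2))$ is a probability density bounded by $1/\pi$. With $\ell=\mathbf w^\top\mathbf x$,

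$$\tanh h=\tanh b+\int e^{i\omega b}\,\frac{e^{i\omega\ell}-1}{i\omega}\,\nu(\omega)\,d\omega .$$

The fraction has norm at most $2/|\omega|$. It equals $\ell\int_0^1e^{i\tau\omega\ell}d\tau$, so its norm is also at most $R$. Integrating the smaller bound gives $O(\log(R+2))$.

For the other bound, write $\tanh h=\mathbb E\,\mathrm{sign}(h-\xi)$, where $\xi$ has density $\frac12\tanh'$. By Muroga (1971), every $\pm1$-valued threshold function on the cube is the sign of an affine function $\ell'$ that is nonzero on the cube and has integer coefficients of magnitude $2^{O(n\log(n+1))}$. This sign differs from $\tanh(n\ell')$ by at most $2e^{-2n}$ pointwise, hence by at most 1 in norm. The first bound gives it norm $O(n\log(n+1))$. Now average over $\xi$.

(ii) Apply (i) to $\mathrm{soft}(2h)=h+\log2+\int_0^1h\tanh(\tau h)\,d\tau$, using $\|h\|=O(nC)$. $\square$

*Proof of Lemma 3.* We first deal with quadratic terms. As multilinear polynomials, $\mathrm{soft}(w(x_i+x_j-1))$ and $\mathrm{soft}(w(x_i-x_j))$ have $x_ix_j$ coefficients $2\log\cosh(w/2)$ and $-2\log\cosh(w/2)$. So $n^2$ hidden units and the visible biases compute any quadratic polynomial, and it suffices to approximate $f$ up to such a polynomial.

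Taking real parts in Definition 1 gives $f=A\,\mathbb E\cos(\omega^\top\mathbf x+\vartheta)$ for some $0\le A\le2B$ and some distribution of $(\omega,\vartheta)$ with $\omega\in[-\pi,\pi]^n$. By Hoeffding's inequality and a union bound, some sample of size $M=O(nB^2/\epsilon^2)$ approximates $f$ within $\epsilon/2$ everywhere. It remains to approximate $a\cos(y+\vartheta)$ within $\epsilon'=\epsilon/(2M)$, up to a quadratic in $y$, for $0\le a\le2B$ and $|y|\le Y=\pi n$.

Let $T>Y$ be a multiple of $\pi$, and let $D\ge8a+2$ be such that $2TD$ is an integer. Define

$$\varrho(b)=D-a\,\frac{\sinh\pi}{\pi}\cos(b+\vartheta),\qquad u(y)=\int_{-T}^T\mathrm{soft}(y-b)\varrho(b)\,db .$$

Then $D/2\le\varrho\le3D/2$. The function $\mathrm{soft}''$ is the logistic density. Its characteristic function at 1 is $\pi/\sinh\pi$, and its mass outside $[-r,r]$ is at most $2e^{-r}$. Hence for $|y|\le Y$,

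$$|u''(y)-D+a\cos(y+\vartheta)|\le3De^{Y-T}.$$

So $u$ is within $2DY^2e^{Y-T}$ of $a\cos(y+\vartheta)$ plus a quadratic.

Cut $[-T,T]$ into $2TD$ intervals of $\varrho$-mass 1, and let $b_i$ be their centroids under $\varrho$. Each has length at most $2/D$, and $\mathrm{soft}''\le1/4$. Taylor's theorem gives

$$\Bigl|u(y)-\sum_i\mathrm{soft}(y-b_i)\Bigr|\le T/D.$$

Both errors are at most $\epsilon'/2$ for suitable $T=O(n+\log(B/\epsilon'))$ and $D=O(B+T/\epsilon')$. All the coefficients that arise are polynomially bounded. $\square$

## B Proof of Theorem 4

Let $A$ be real and symmetric with zero diagonal. For complex $t$, define

$$Z_{\mathbf x}(t)=\mathbb E\exp\Bigl(t\sum_{j<k}A_{jk}s_js_k\Bigr),$$

where the $s_j$ are independent with means $\tanh h_j(\mathbf x)$. If $J=t_0A$, then

$$G=Q+\sum_j\log2\cosh h_j+\log Z(t_0).\tag{1}$$

The middle sum is computed by an RBM of size $N$. By Lemma 3, it suffices to approximate $\log Z(t_0)$ by a function of small norm. We call $A$ *normalized* if $\sum_k|A_{jk}|\le1$ for every $j$.

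### B.1 Zero-free regions

For $|\mathrm{Im}\,a|+|\mathrm{Im}\,z|\le\pi/4$, put

$$\varphi(a,z)=\frac a2\int_{-1}^1\tanh(z+ra)\,dr .$$

Then $|\varphi|\le|a|$, because $|\tanh|\le1$ on the strip $|\mathrm{Im}|\le\pi/4$. Also $e^{2\varphi}=\cosh(z+a)/\cosh(z-a)$. For real arguments, $\varphi(a,z)=\operatorname{artanh}(\tanh a\tanh z)$.

**Lemma 10.** *Let $\alpha,w,v,\xi,y$ be real, with $|\alpha|\le w\le1$ and $|v|,|y|\le\theta$, where $0<\theta\le1/12$. Put $\mu=\tanh\xi$. Then*

$$|\mathrm{Im}\,\varphi(\alpha+iwv,\ \xi+iy)|\le w|v\mu|+\theta\tanh|\alpha|\,(1-\tfrac25\mu^2)+36w\theta^3.$$

*Proof.* The function $\zeta\mapsto\varphi(\alpha+\zeta wv,\xi+\zeta y)$ is analytic and bounded by $2w$ for $|\zeta|\le\pi/(8\theta)$. Its Taylor coefficients $c_k$ are real, and $|c_k|\le2w(8\theta/\pi)^k$. Its imaginary part at $\zeta=i$ is $c_1-c_3+c_5-\cdots$, which is within $36w\theta^3$ of $c_1$. With $\tau=\tanh\alpha$,

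$$c_1=wv\,\frac{\mu(1-\tau^2)}{1-\tau^2\mu^2}+y\,\frac{\tau(1-\mu^2)}{1-\tau^2\mu^2}.$$

The first fraction has magnitude at most $|\mu|$. The second has magnitude at most $|\tau|(1-(1-\tau^2)\mu^2)$, and $\tau^2\le3/5$. $\square$

We use a form of the recursion of Weitz (2006). A *subsystem* consists of a set $V$ of hidden units and numbers $\sigma_{lk}\in\{-1,0,1\}$ for $l\in V$ and $k\notin V$. Its partition function is

$$Y(V,\sigma)=\sum_{\mathbf s\in\{\pm1\}^V}\exp\Bigl(\sum_{l\in V}s_l\Bigl(h_l+\sum_{k\notin V}\sigma_{lk}tA_{lk}\Bigr)+\sum_{l<k\text{ in }V}tA_{lk}s_ls_k\Bigr).$$

For $j\in V$, define recursively

$$z(V,\sigma,j)=h_j+\sum_{k\notin V}\sigma_{jk}tA_{jk}+\sum_{l\in V\setminus j}\varphi\bigl(tA_{jl},\,z(V\setminus j,\sigma^l,l)\bigr).\tag{2}$$

Here $\sigma^l$ agrees with $\sigma$ on the old pairs, and $\sigma^l_{kj}$ is $1$, $0$ or $-1$ according as $k<l$, $k=l$ or $k>l$.

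**Lemma 11.** *Suppose that either*

*(a) $A$ is normalized and $|\mathrm{Im}\,t|<(1-|\mathrm{Re}\,t|)/30$, or*

*(b) $A=J$ is as in Theorem 4(ii), and $t$ is within a sufficiently small distance $\rho(\Delta,\beta)>0$ of $[0,1]$.*

*Then (2) is well defined and every $Y(V,\sigma)$ is nonzero. Its parts $Y^\pm$ with $s_j=\pm1$ satisfy $Y^+/Y^-=e^{2z(V,\sigma,j)}$. In particular $Z_{\mathbf x}(t)\ne0$.*

*Proof.* We first choose $\theta\le1/12$ and $\theta_{jk}$ so that

$$|\mathrm{Im}\,tA_{jk}|\le\theta_{jk},\qquad|\mathrm{Im}\,\varphi(tA_{jk},z)|\le\theta_{jk}\quad\text{whenever }|\mathrm{Im}\,z|\le\theta.\tag{3}$$

In case (a), let $\delta'=1-|\mathrm{Re}\,t|$, $\theta=\sqrt{\delta'}/12$ and $\theta_{jk}=\theta|A_{jk}|$. Apply Lemma 10 with $w=|A_{jk}|$ and $|v|=|\mathrm{Im}\,t|\le\delta'/30\le\theta$. We have $\tanh|\alpha|\le w(1-\delta')$ and $(1-\delta')(1-\frac25\mu^2)\le1-\delta'/2-\mu^2/5$. So the bound of that lemma is at most $w$ times

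$$|v\mu|-\frac{\theta\mu^2}5+\theta-\frac{\theta\delta'}2+36\theta^3\ \le\ \frac{5v^2}{4\theta}+\theta-\frac{\theta\delta'}4\ \le\ \theta .$$

In case (b), let $\theta_{jk}=\theta/(\Delta-1)$ on edges and $0$ elsewhere. Choose $\beta'\in(\beta,1)$ with $(\Delta-1)\tanh\beta'<1$. Then choose $\theta$ with $\tanh\beta'+37\theta^2\le1/(\Delta-1)$. For small $\rho$ we have $|\mathrm{Re}\,tA_{jk}|\le\beta'$ and $|\mathrm{Im}\,tA_{jk}|\le\theta^3$. Lemma 10 with $w=1$ gives (3).

We claim, by induction on $|V|$, that the term indexed by $k$ in either sum of (2) has imaginary part at most $\theta_{jk}$ in magnitude. Terms with $A_{jk}=0$ vanish. If $A_{jl}\ne0$, the inner value $z(V\setminus j,\sigma^l,l)$ has its term indexed by $j$ equal to zero. Its imaginary part is therefore at most $\sum_{k\ne j}\theta_{lk}\le\theta$ in magnitude, and (3) proves the claim. It follows that every value of (2) has $|\mathrm{Im}\,z|\le3\theta/2\le1/8$.

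The assertions about $Y$ follow by another induction, starting from $Y=1$ for $V=\emptyset$. Apart from the factor $\exp(\pm(h_j+\sum_{k\notin V}\sigma_{jk}tA_{jk}))$, the part $Y^\pm$ is the partition function on $V\setminus j$ with every $\sigma_{lj}=\pm1$. Both parts are thus nonzero.

Change the $\sigma_{lj}$ from $-1$ to $1$ in increasing order of $l$. Step $l$ multiplies the partition function by $\cosh(z+a)/\cosh(z-a)=e^{2\varphi(a,z)}$, where $a=tA_{jl}$ and $z=z(V\setminus j,\sigma^l,l)$. The product of these ratios gives the stated formula. Finally $Y=Y^-(1+e^{2z(V,\sigma,j)})\ne0$, since $|\mathrm{Im}\,z(V,\sigma,j)|\le1/8$. $\square$

### B.2 The norm near zero

By Lemma 2 there is $\Lambda\ge1$ with $\|\tanh h_j\|\le\Lambda$ for all $j$ and $\log(32\Lambda^2)=O(L)$.

**Lemma 12.** *If $A$ is normalized and $|t|\le1/(32\Lambda^2)$, then $\|\log Z(t)\|\le N$, for the branch with $\log Z(0)=0$.*

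*Proof.* This disc lies in the region of Lemma 11(a). We regard all quantities as functions of $\mathbf x$. For $B\ge1$,

$$\|\tanh z\|\le B\ \text{ and }\ \|y\|\le\frac1{4B}\quad\Longrightarrow\quad\|\tanh(z+y)\|\le2B.\tag{4}$$

Indeed, the power series of $\tanh$ gives $\|\tanh y\|\le\tan\|y\|\le1/(3B)$. Expanding the denominator of the addition formula as a geometric series then gives the bound $(B+\frac13)\cdot\frac32\le2B$.

We show by induction that every value of (2) has $\|\tanh z\|\le2\Lambda$. By (4) with $B=2\Lambda$ and the integral defining $\varphi$, each term $\varphi(tA_{jl},\cdot)$ has norm at most $4\Lambda|tA_{jl}|$. Hence $\|z-h_j\|\le4\Lambda|t|\le1/(4\Lambda)$, and (4) with $B=\Lambda$ completes the step.

Let $\mu_j$ be the value of $\tanh z$ for unit $j$ in the full system. Let $\mu_{k|j}^\pm$ be its value for unit $k$ in the subsystem obtained by fixing $s_j=\pm1$. Splitting on $s_j$ and using Lemma 11,

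$$\frac d{dt}\log Z=\sum_{j<k}A_{jk}\Bigl(\frac{1+\mu_j}2\,\mu_{k|j}^+-\frac{1-\mu_j}2\,\mu_{k|j}^-\Bigr).$$

This has norm at most $\frac N2(1+2\Lambda)2\Lambda\le3N\Lambda^2$. Integrate from $0$ to $t$. $\square$

### B.3 Continuation

**Lemma 13.** *Let $A$ be normalized and $0<\epsilon,\eta<1$. Let $\psi$ be analytic on the unit disc and real on $(-1,1)$, with $\psi(0)=0$ and $|\psi|\le M$, where $M\ge1$. Suppose that no $Z_{\mathbf x}$ vanishes on its image, and that $\psi(u_0)=t_0$ with $0\le u_0\le1-\eta$. Then $\log Z(t_0)$ is uniformly within $\epsilon$ of a real function of norm at most*

$$2N(32M\Lambda^2)^d,\qquad d=\Bigl\lceil\frac1\eta\log\frac{MN}{\eta\epsilon}\Bigr\rceil .$$

*Proof.* Write $\log Z_{\mathbf x}(\psi(u))=\sum_{k\ge1}f_k(\mathbf x)u^k$. The $f_k$ are real. The real part of the left side is at most $MN/2$, so Carathéodory's coefficient inequality gives $|f_k(\mathbf x)|\le MN$. Truncating at degree $d$ therefore changes the value at $u_0$ by at most $MNe^{-\eta d}/\eta\le\epsilon$.

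Schwarz's lemma gives $|\psi(u)|\le M|u|$, so Lemma 12 applies on the disc $|u|\le1/(32M\Lambda^2)$. Cauchy's integral formula gives $\|f_k\|\le N(32M\Lambda^2)^k$. Sum over $k\le d$. $\square$

*Proof of Theorem 4.* For (i), take $t_0=1-\delta$, $A=J/t_0$, $M=1$ and

$$\psi(u)=\tanh\bigl(\tfrac1{50}\operatorname{artanh}u\bigr).$$

The argument $\xi+iy$ of $\tanh$ has $|y|<\pi/200$. Thus

$$\frac{|\mathrm{Im}\,\psi|}{1-|\mathrm{Re}\,\psi|}=\frac{|\sin2y|}{e^{-2|\xi|}+\cos2y}\le\tan\frac\pi{100}<\frac1{30},$$

and Lemma 11(a) excludes zeros. Moreover,

$$1-u_0\ge\frac{1-u_0}{1+u_0}=\Bigl(\frac{1-t_0}{1+t_0}\Bigr)^{50}\ge(\delta/2)^{50}.$$

So Lemma 13 applies with $d=O(\delta^{-51}\log(N/\epsilon))$.

For (iii), assume $b\ge1$, and take $t_0=b$ and $A=J/b$. Let $\psi$ be the Riemann map onto the open $b\rho$-neighborhood of $[0,b]$ with $\psi(0)=0$ and $\psi'(0)>0$. It is real on $(-1,1)$ by symmetry. Both $M$ and $\eta$ depend only on $b$ and $\rho$, so $d=O_{b,\rho}(\log(N/\epsilon))$.

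In both cases, apply Lemmas 13 and 3 to (1), each with error $\epsilon/2$. Since $\log(32\Lambda^2)=O(L)$, this gives the stated size and parameter bounds. Part (ii) follows from (iii) and Lemma 11(b), because $\kappa\le\Delta\beta$. $\square$

## C Proof of Theorem 5

Let $\Gamma$ be the symmetric group on five letters, $e$ its identity, and $q=120$ its order.

**Fact 14** (Spira, 1971; Barrington, 1989). *If $f$ has a formula of size $S$, then it has one of depth $O(\log S)$. Moreover, there are $T=\mathrm{poly}(S)$ maps $g_t:\{0,1\}^n\to\Gamma$, each depending on at most one bit, such that $g_1(\mathbf x)\cdots g_T(\mathbf x)$ equals $e$ when $f(\mathbf x)=1$ and equals a fixed 5-cycle otherwise.*

Pad with identities so that $T=2^D$ with $D\ge1$. We first encode this product in a concave maximization problem, and then realize that problem by a DBM.

### C.1 A concave network

Take a complete binary tree with $T$ leaves, which have height 0. Each node $v$ has $q$ *wire sites* $(v,g)$, for $g\in\Gamma$. Each internal node $v$, with children $v'$ and $v''$, also has $q^2$ *gate sites* $(v,g,g')$. Such a gate is adjacent to $(v',g)$, $(v'',g')$ and $(v,gg')$. This graph is bipartite, and has $O(T)$ sites and bounded degree.

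Given $\mathbf x$, call the wire $(v,g)$ *hot* if $g$ is the ordered product of the $g_t(\mathbf x)$ below $v$. Call the other wires *cold*. We will choose coefficients for the function

$$\Phi_0(\mathbf y)=\sum_a\theta_ay_a-\frac12\sum_{\text{edges }ab}(y_a-y_b)^2-\frac14\sum_a\lambda_ay_a^4 .$$

Write $I_a=\sum_{b\sim a}(y_b-y_a)$. When all $\lambda_a>0$ the function is concave, and a point is a maximizer if

$$\theta_a+I_a=\lambda_ay_a^3\quad\text{for all }a.\tag{5}$$

We prescribe a point $\mathbf y^*$ and then fit the coefficients to it.

Let $\mu(u)$ be the real solution of $\mu^3+3\mu=u-2$. This function is Lipschitz, and is strictly convex on $[0,2]$. Hence $\chi=\mu(2)-2\mu(1)+\mu(0)>0$. Let $\alpha>0$ be a small absolute constant.

At height $\ell$, give the hot wires the value $\alpha^\ell$ and the cold wires the value 0. For a gate of a node at height $\ell+1$, the values of its three neighbors sum to $\alpha^\ell u$, where:

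- $u=2+\alpha$ if all three are hot;
- $u=1$ if only one input is hot;
- $u=\alpha$ if only the output is hot;
- $u=0$ if none is hot.

These are all the cases, since two hot neighbors force the third. Give this gate the value $\alpha^\ell\mu(u)$, and set $\theta_a=-2\alpha^\ell$ and $\lambda_a=\alpha^{-2\ell}$. Then (5) holds at every gate.

For a wire at height $\ell$, the contributions to $I_a$ are as follows.

| | from its own node's gates ($\ell\ge1$) | from its parent's gates ($\ell<D$) |
|---|---|---|
| hot | $\alpha^{\ell-1}[\mu(2+\alpha)+(q-1)\mu(\alpha)-q\alpha]$ | $\alpha^\ell[\mu(2+\alpha)+(q-1)\mu(1)-q]$ |
| cold | $\alpha^{\ell-1}[2\mu(1)+(q-2)\mu(0)]$ | $\alpha^\ell[\mu(1)+\mu(\alpha)+(q-2)\mu(0)]$ |

So at each height $I_a$ takes just two values, $I_{\rm hot}$ and $I_{\rm cold}$, which do not depend on $\mathbf x$. For $\ell\ge1$ their difference is $\alpha^{\ell-1}(\chi+O(q\alpha))$. Fix $\alpha\le\chi/2$ so small that the factor in parentheses lies in $[\chi/2,2\chi]$.

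For all wires at height $\ell\ge1$, set

$$\theta_a=-I_{\rm cold},\qquad\lambda_a=(I_{\rm hot}-I_{\rm cold})/\alpha^{3\ell}.$$

At the leaves set $\lambda_a=1$, with $\theta_a=-I_{\rm cold}$ on cold wires and $\theta_a=1-I_{\rm hot}$ on hot wires.

Now (5) holds everywhere, $1\le\lambda_a\le\mathrm{poly}(T)$, and $\theta_a=O(1)$. The only coefficients that depend on $\mathbf x$ are the $\theta_a$ at the leaves. Each depends on one bit, and so is affine in $\mathbf x$.

**Symmetry.** Let two inputs give the sequences $(g_t)$ and $(g'_t)$. Put $k_0=e$ and $k_t=(g_1\cdots g_t)^{-1}g'_1\cdots g'_t$, so that $g'_t=k_{t-1}^{-1}g_tk_t$. Consider a node covering the leaves $i+1,\dots,j$, whose left child, if any, ends at leaf $l$. Relabel its wires and gates by

$$g\mapsto k_i^{-1}gk_j,\qquad(g,g')\mapsto(k_i^{-1}gk_l,\ k_l^{-1}g'k_j).$$

This is a graph automorphism that carries the coefficients for the first input to those for the second. Thus $\Phi^*=\max\Phi_0$ does not depend on $\mathbf x$. If the two inputs have the same value of $f$, then $k_T=e$, and the automorphism fixes the site $o=(\text{root},e)$.

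**Readout.** Increase $\theta_o$ by $\eta=\lambda_o\alpha^{3D}=O(1)$, and call the resulting function $\Phi=\Phi_0+\eta y_o$. If $f(\mathbf x)=1$, evaluating at $\mathbf y^*$ gives $\max\Phi\ge\Phi^*+\eta\alpha^D$.

If $f(\mathbf x)=0$, then $y^*_o=0$, so $\mathbf y^*$ also maximizes the concave function $\Phi_0+\lambda_oy_o^4/4$. Hence

$$\max\Phi\le\Phi^*+\max_y\bigl(\eta y-\lambda_oy^4/4\bigr)=\Phi^*+\tfrac34\eta\alpha^D.$$

The two cases are separated by $\varepsilon_0=\eta\alpha^D/4\ge1/\mathrm{poly}(T)$.

### C.2 Realization with coupling 1

Let $0<\gamma<1$ and a positive integer $W$ be chosen below. Replace each site $a$, of degree $d_a$, by a *block* of $M_a$ hidden units and a *twin* of $M'_a$ hidden units, where

$$M'_a=\bigl\lceil3W\lambda_a/(2\gamma^2)\bigr\rceil,\qquad M_a=M'_a+Wd_a .$$

Join each block completely to its twin with weights $1/M_a$. Join adjacent blocks completely with weights $W/(M_aM_b)$. Give each unit of block $a$ the input $h=W\gamma\theta_a/M_a$, give the twins input 0, and take $Q=0$.

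The total coupling at a block unit is $(M'_a+Wd_a)/M_a=1$. At a twin unit it is also 1. The wire blocks and gate twins form the first hidden layer, and the remaining units form the second. So this is a DBM with $\kappa=1$ and bounded parameters. The automorphisms above extend to it, so $G(\mathbf x)$ depends only on $f(\mathbf x)$. It remains to separate the two values of $G$.

Let $m_a$ be the mean of block $a$, and put $H(m)=\sum_{k\ge1}m^{2k}/(2k(2k-1))$. By the standard entropy bounds, the number of block states with an attainable mean $m$ lies between $2^{M_a}e^{-M_aH(m)}/(M_a+1)$ and $2^{M_a}e^{-M_aH(m)}$. Summing out a twin gives the factor $(2\cosh m_a)^{M'_a}$. Therefore $G-N\log2$ is within $\sum_a\log(M_a+1)$ of the maximum, over attainable means, of

$$\Psi(\mathbf m)=W\sum_{\text{edges }ab}m_am_b+\sum_a\bigl[W\gamma\theta_am_a+M'_a\log\cosh m_a-M_aH(m_a)\bigr].$$

Because $M_a-M'_a=Wd_a$, the function $\Psi(\gamma\mathbf y)/(W\gamma^2)$ is exactly $\Phi(\mathbf y)$ with each $\lambda_ay_a^4/4$ replaced by $V_a(y_a)$, where

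$$V_a(y)=\frac{M_a\bigl(H(\gamma y)-\tfrac12\gamma^2y^2\bigr)+M'_a\bigl(\tfrac12\gamma^2y^2-\log\cosh\gamma y\bigr)}{W\gamma^2}.$$

For $|\gamma y|\le1$, both expressions in large parentheses are nonnegative and equal $(\gamma y)^4/12+O((\gamma y)^6)$. The first is at least $(\gamma y)^4/12$. So, uniformly in $W$,

$$V_a(y)\ge\lambda_ay^4/8,\qquad V_a(y)=\lambda_ay^4/4+O\bigl(\gamma^2(y^4+\lambda_ay^6)\bigr).$$

Both $\Phi$ and the rescaled $\Psi$ vanish at 0 and are at most $\sum_a(\theta_ay_a-y_a^4/8)$. Each summand is at most a constant, so all their maximizers have $|y_a|=O(T)$. Choose $\gamma=1/\mathrm{poly}(T)$ so that on this box $|\gamma y_a|\le1/2$ and the two functions differ by at most $\varepsilon_0/4$.

Rounding a maximizer of $\Psi$ to attainable means moves $m_a$ by at most $1/M_a$, in a region where $\partial\Psi/\partial m_a=O(M_a)$. This costs $O(T)$ in total. The value of $G$ for $f=1$ therefore exceeds its value for $f=0$ by at least

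$$W\gamma^2\varepsilon_0/2-O\bigl(T\log(WT)\bigr).$$

This is at least 1 for a suitable $W=\mathrm{poly}(T)$. The machine then has $\mathrm{poly}(S)$ units.

Finally, decrease $\eta$ continuously to 0 with everything else fixed. Throughout, $G$ depends only on $f(\mathbf x)$. At $\eta=0$ the symmetry makes $G$ constant. So every gap in $[0,1]$ is attained. Taking $\lceil c\rceil$ copies with a suitable common gap computes $cf$ for $c>0$. For $c<0$, use the negation of $f$. $\square$

## D Proof of Theorem 6

We write truth values as $\pm1$, with 1 for true. A *gadget* is a machine whose hidden graph is a forest obeying the bounds $\Delta$ and $\beta$, with a distinguished root of degree at most $\Delta-1$. Its *field* is half the log-odds of the root given $\mathbf x$.

Suppose a new root with bias $b$ is joined by weights $a_i$ to the roots of at most $\Delta-1$ disjoint gadgets with fields $z_i$. Its field is $b+\sum_i\varphi(a_i,z_i)$. The new $G$ is the sum of the old ones plus a function of the $z_i$.

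Abbreviate $\phi(z)=\varphi(\beta,z)$. This function is odd, increasing, and strictly concave for $z>0$. Since $(\Delta-1)\phi'(0)>1$, we can fix $z_0>0$ such that $(\Delta-1)\phi(z)>z$ on $(0,z_0]$.

Call a gadget *clean for* $F:\{0,1\}^n\to\{\pm1\}$ if its field is $z_0F$ and its $G$ is constant. A single unit with input $z_0(2x_i-1)$ is clean for a variable. We show how to build a clean gadget for the NAND of $F_1$ and $F_2$ from $O(1)$ clean gadgets for $F_1$ and $F_2$ and $O(1)$ further units.

**The gate.** Put $z_1=\phi(z_0)$. Using fresh copies and weights $\beta$, build gadgets with fields $z_1(F_1+F_2)$ and $z_1(F_1+F_2+2)$. Join them to a new root with weights $-\beta$ and $\beta$, respectively. Their total contribution is $\phi(2z_1)$ unless $F_1=F_2=1$. In that case it is $\phi(4z_1)-\phi(2z_1)$, which is smaller by strict concavity. A suitable bias makes the field $\varepsilon F$, where $F$ is the NAND and $\varepsilon>0$ is a constant.

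**Amplification.** Joining $\Delta-1$ copies to a new root changes an amplitude $z$ to $(\Delta-1)\phi(z)$. After a constant, positive number of rounds the amplitude exceeds $z_0$. Reduce the weights in the last round so that it is exactly $z_0$.

**Cleaning.** The resulting $G$ has the form $\text{const}+c_1F_1+c_2F_2+c_{12}F_1F_2$, where $c_1$, $c_2$ and $c_{12}$ depend only on $\Delta$ and $\beta$. We cancel these terms using two kinds of extra components:

- A clean gadget for $F_i$, with $a$ added to the bias of its root, computes $\varphi(a,z_0)F_i$.
- Clean gadgets for $F_1$ and $F_2$, with their roots joined by a weight $a$, compute $\operatorname{artanh}(\tanh a\tanh^2z_0)F_1F_2$.

As $a$ ranges over $[-\beta,\beta]$, these coefficients cover an interval around 0. So $O(1)$ extra components make the gadget clean.

By Fact 14, $f$ has a NAND formula of depth $O(\log S)$. It therefore has a clean gadget of size $\mathrm{poly}(S)$. Adding suitable root biases to $O(1+|c|)$ copies computes $cf$. $\square$

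## E Proofs for Sections 4.2 and 4.3

*Proof of Theorem 7.* We use a walk on an expander, as in Impagliazzo et al. (1994), with steps from a small-bias set of the kind in Alon et al. (1992).

Let $r=n/k^2$, and let $\mathbb F$ be the field of order $2^r$. View $\mathbf x$ as $(\mathbf y_1,\dots,\mathbf y_k)$ with $\mathbf y_i\in\mathbb F^k$. Put

$$\mathcal D=\{(a,ab,\dots,ab^{k-1}):a,b\in\mathbb F,\ a\ne0\},\qquad\mathcal S=\{\mathbf x:\mathbf y_{i+1}-\mathbf y_i\in\mathcal D\text{ for all }i<k\},$$

and let $p^*\propto\exp(2n\mathbf 1_{\mathcal S})$.

A vector $(d_0,\dots,d_{k-1})$ lies in $\mathcal D$ exactly when $d_0\ne0$ and $d_0d_{i+1}=d_1d_i$ for $1\le i\le k-2$. These equations are quadratic over $\mathbb F_2$, so $\mathbf 1_{\mathcal S}$ has a formula of polynomial size. Theorems 5 and 6 give (i).

We have $|\mathcal S|\le2^{3kr}=2^{3n/k}$. The mass of $p^*$ outside $\mathcal S$ is at most $2^ne^{-2n}\le2^{-n}$. This gives (ii).

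A uniform element of $\mathcal S$ is a stationary random walk on $\mathbb F^k$ with steps uniform in $\mathcal D$. The nontrivial eigenvalues of this walk are $\mathbb E_{a\ne0,b}(-1)^{\mathrm{Tr}(aP(b))}$, for nonzero polynomials $P$ of degree less than $k$. The average over $a$ is 1 if $P(b)=0$, and is $-1/(2^r-1)$ otherwise. So the transition operator is within $k2^{-r}$ of the averaging operator in operator norm.

A wave $\exp(i\,\omega^\top\mathbf x)$ is a product of functions of modulus 1 of the separate $\mathbf y_i$. Replacing the $k-1$ transitions one at a time by averaging changes its expectation by at most $k^22^{-r}$. Hence every function $g$ satisfies

$$|\mathbb E_{p^*}g-\mathbb E_{\rm unif}\,g|\le(k^22^{-r}+2^{1-n})\,\|g\|.\tag{6}$$

For an RBM with $mC\le2^{r/2}$, Lemma 2(ii) shows that the right side is $o(1)$. By Jensen's inequality,

$$\mathbb E_{p^*}[-\log p]=\log\sum_{\mathbf x}e^{g(\mathbf x)}-\mathbb E_{p^*}g\ \ge\ n\log2+\mathbb E_{\rm unif}\,g-\mathbb E_{p^*}g\ \ge\ n\log2-o(1).\qquad\square$$

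*Proof of the first claim of Remark 8.* Take the DBM of Theorem 7 with $k=4$, and multiply $J$ by $1-\delta$, where $\delta=1/N$. This changes $G$ by at most $1/2$. An RBM that $\frac12$-simulates the new machine has $g-2n\mathbf 1_{\mathcal S}$ within 1 of a constant. The left side of (6) is then at least $n$ for large $n$, so $mC\ge2^{\Omega(n)}$. Since $N=\mathrm{poly}(n)$, the bound of Theorem 4 requires $K\ge n/\mathrm{polylog}(n)\ge\delta^{-\Omega(1)}$. $\square$

*Proof of Theorem 9.* Let $k$ be large and even, and put $M=2^k$. The $2k^2$ visible bits encode integers $a_j,b_j\in\{0,\dots,M-1\}$, for $j\in\mathbb Z/k$. For each $j$, the first hidden layer has a unit $z_j$ with input $a_j-b_j$ and a unit $s_j$ with input 0.

Let $w=\kappa_0/8$. For each $j$ and each $\sigma\in\{\pm1\}^3$ with $\sigma_1\sigma_2\sigma_3=1$, add a second-layer unit with bias 1, joined to $s_j,s_{j+1},z_j$ by the weights $w\sigma_1,w\sigma_2,w\sigma_3$. The coupling is at most $\kappa_0$.

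Summing out these four units contributes a term that is invariant under changing any two of the three signs. It therefore equals $\text{const}+J's_js_{j+1}z_j$. With $F=\log\cosh$,

$$2J'=F(1+3w)-3F(1+w)+3F(1-w)-F(1-3w).$$

This is nonzero, because $F'''<0$ on $(0,\infty)$. Put $\tau=|\tanh J'|$. Summing out the cycle of the $s_j$, and then the $z_j$, gives

$$G=\text{const}+\sum_jF(a_j-b_j)+\log\Bigl(1+\tau^k\prod_j\tanh(a_j-b_j)\Bigr).$$

We test $G$ against a tensor power of the Hilbert matrix, the classical witness for triangular truncation (Kwapień and Pełczyński, 1970). Let $U(\mathbf x)=\prod_j(a_j-b_j)^{-1}$, with $U=0$ if some $a_j=b_j$. Then

$$\|U\|_1=\Bigl(2\sum_{d=1}^{M-1}\frac{M-d}d\Bigr)^k\ge\bigl(2M(\log M-1)\bigr)^k.$$

Swapping $a_1$ and $b_1$ negates $U$. The part of $G$ that is odd under this swap is $\operatorname{artanh}(\tau^k\prod_j\tanh(a_j-b_j))$. Wherever $U\ne0$, this has the sign of $U$ and magnitude at least $(\tau\tanh1)^k$.

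Now take $\lceil(\tau\tanh1)^{-k}\rceil$ copies of the machine. The result has $N=2^{\Theta(k)}$ hidden units and parameters of magnitude at most $2^k=\mathrm{poly}(N)$. Its negative free energy satisfies $\sum_{\mathbf x}UG\ge\|U\|_1$. Since $U$ sums to zero, any $g$ that $\frac12$-simulates it has $\sum_{\mathbf x}Ug\ge\|U\|_1/2$.

Hilbert's inequality states that $|\sum_{a\ne b}u_av_b/(a-b)|\le\pi\|u\|_2\|v\|_2$. Every wave factors over the $2k$ integers, so $|\sum_{\mathbf x}Ug|\le(\pi M)^k\|g\|$. Combining the bounds,

$$\|g\|\ge\frac12\Bigl(\frac{2(k\log2-1)}\pi\Bigr)^k=N^{\Omega(\log\log N)}.$$

Lemma 2(ii) now gives $mC\ge N^{\Omega(\log\log N)}$. $\square$
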